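\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Entropy of Multiband Landau-Pollak-Slepian Operators on the Line with Applications to Eigenvalue Counting and Gap Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine the spectrum of the one-dimensional Landau-Pollak-Slepian operator on the exponential scale when the time set and the frequency set are both arbitrary finite unions of intervals. The limit law is given by an obstacle problem for Hermitian matrix fields that commute with their derivatives. It yields the leading term of the entropy of the operator, uniformly in the duration and the precision, the distribution of the eigenvalues exponentially close to $0$ or $1$, and the decay rate of the associated gap probability. The entropy formula extends to compact sets satisfying a uniform density condition.
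\end{abstract}

\section{Introduction}

The number of bits needed to describe a band-limited signal on a given time set has been studied since Kolmogorov and Tikhomirov \cite{KT}. In the $L^2$ setting it is governed by the Landau-Pollak-Slepian operator $P^{(r)}$, which limits a signal to the time set $r\Omega$ and the frequency set $W$. Allard and B\"olcskei \cite[Theorem~5]{AB} computed the entropy rate of this operator. For compact $\Omega,W\subset\R$ and fixed $\varepsilon\in(0,1]$, their result reads
\begin{equation}\label{eq:AB}
H(\varepsilon;P^{(r)})=\frac{r\,|\Omega|\,|W|}{\pi}\log(\varepsilon^{-1})+o_{r\to\infty}(r).
\end{equation}
Each degree of freedom thus costs $\log(\varepsilon^{-1})$ bits, whatever the shapes of $\Omega$ and $W$.

We find the law that replaces \eqref{eq:AB} when $\varepsilon$ and $r$ vary independently. For finite unions of intervals $\Omega$ and $W$, it is
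\[
H(\varepsilon;P^{(r)})\sim\frac{2r^2}{\ln 2}\,\Phi\Big(\frac{\ln(\varepsilon^{-1})}{2r}\Big)
\qquad\text{as } r/\varepsilon\to\infty,\quad r\ge1,\ \varepsilon\le\tfrac12,
\]
where $\Phi$ is the value of an explicit variational problem. The same function describes the eigenvalues of $P^{(r)}$ that are exponentially close to $0$ or $1$, as well as $\det(I-P^{(r)})$.

The main point is that neither set has to be an interval. This is the setting in which Landau and Widom \cite{LW} counted the eigenvalues above a fixed threshold. As far as we know, on the exponential scale not even the existence of a limit law was known there. Our proof replaces scalar potential theory by harmonic maps into the space of positive definite matrices. It uses one complex variable in an essential way, and we make no claim in higher dimensions.

\subsection{Notation and terminology}

Functions are complex-valued, $\log$ has base $2$, and $\ln$ is the natural logarithm. The entropy $H(\varepsilon;T)$ of a compact operator $T$ is the $\log$ of the least number of $\varepsilon$-balls covering the image of the unit ball. For $E\subset\R$, $|E|$ is the Lebesgue measure. Intervals making up $\Omega$ and $W$ are compact and of positive length. A non-empty compact set $E\subset\R$ is \emph{thick} if there is $c>0$ with $|E\cap[x-s,x+s]|\ge cs$ for all $x\in E$ and $s\in(0,1]$. Finite unions of intervals are thick.

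For compact $S\subset\R$, $PW(S)$ is the space of entire functions $\int_S g(\xi)e^{iz\xi}d\xi$ with $g\in L^2(S)$, viewed as a subspace of $L^2(\R)$. We write $z=x+iy$, $\partial=\partial/\partial z$, $\bar\partial=\partial/\partial\bar z$, and $D_L=\{|z|<L\}$. We fix a smooth radial probability density supported in $D_1$ and denote its rescaling to $D_\delta$ by $\sigma_\delta$. For matrices, $|M|$ is the Frobenius norm, $\le$ is the order of quadratic forms, and $M_+$ is the positive part of a Hermitian matrix $M$.

\section{The spectrum on the exponential scale}\label{sec:main}

Let $\Pi_W$ be the orthogonal projection onto $PW(W)$. The Landau-Pollak-Slepian operator is $P^{(r)}=\one_{r\Omega}\Pi_W\one_{r\Omega}$, and its trace is $r|\Omega||W|/(2\pi)$. By rescaling, its non-zero eigenvalues $1>\lambda_1\ge\lambda_2\ge\dots$ are those of the quadratic form $\int_\Omega|f|^2$ on $PW(rW)$. They do not change when $\Omega$ and $W$ are exchanged. Landau \cite{La} showed that the counting function $M_r(\gamma)=\#\{n:\lambda_n\ge\gamma\}$ satisfies
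\begin{equation}\label{eq:landau}
M_r(\gamma)=\frac{r|\Omega||W|}{2\pi}+o_{r\to\infty}(r),\qquad\text{for fixed }\gamma\in(0,1).
\end{equation}
Thresholds that depend exponentially on $r$ are captured by
\[
\mathcal D_r(t)\coloneqq\ln\det\big(I+(e^{2tr}-1)P^{(r)}\big)=\sum_n\ln\big(1-\lambda_n+e^{2tr}\lambda_n\big),\qquad t\in\R .
\]

For a pair of intervals this regime is understood in detail \cite{Fu,Sl,BK,BDIK}. When one set is an interval and the other a finite union, $\det(I-P^{(r)})$ was analyzed in \cite{Wi95,DIZ}. For two finite unions, the best general bound we know is due to Kulikov and Dam Larsen \cite[Theorem~1.3]{KL}: there are $C,\alpha>1$ with
\[
\#\{n:\gamma<\lambda_n\le1-\gamma\}\le C\ln(\gamma^{-1})\,\ln\frac{\alpha r}{\ln(\gamma^{-1})},\qquad r\ge2,\quad \alpha^{-r}<\gamma<\tfrac12.
\]
See \cite{GHM} for discrete multiband bounds. At exponentially small $\gamma$, the right-hand side has the same order as the main term of \eqref{eq:landau}.

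In complex geometry, exponential-scale laws were obtained by Berman and Boucksom \cite{BB} and by Finski \cite{Fi1,Fi2}. They rest on the fact that holomorphic sections can be multiplied. Here the corresponding property would be $rW+r'W=(r+r')W$, which fails as soon as $W$ has a gap. We therefore keep the bands separate and work with matrices.

For the rest of this section, $\Omega$ is a finite union of intervals and $W$ is the disjoint union of $W_l=[a_l,b_l]$, $l=1,\dots,q$. Put
\[
h_l(z)=\max\{-a_ly,-b_ly\},\quad A_0=\diag(h_1,\dots,h_q),\quad \e=q^{-1/2}(1,\dots,1)^{\mathsf T}.
\]

\begin{definition}[Admissible fields]\label{def:Phi}
For $t\in\R$, let $\mathcal A(t)$ be the set of continuous maps $A$ from $\C$ to the Hermitian $q\times q$ matrices, of class $W^{1,2}_{\rm loc}$, such that
\begin{enumerate}
\item[(i)] $A=A_0$ outside a bounded set;
\item[(ii)] $A$ commutes with $\partial_xA$ and $\partial_yA$ almost everywhere;
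\item[(iii)] $\big(A(x)+t\one_\Omega(x)I\big)_+\e=0$ for all $x\in\R$.
\end{enumerate}
We set
\[
\Phi(t)=\Phi_{\Omega,W}(t)\coloneqq\inf_{A\in\mathcal A(t)}\ \frac1{2\pi}\int_\C\big(|\nabla A|^2-|\nabla A_0|^2\big)\,dx\,dy .
\]
\end{definition}

\begin{theorem}\label{thm:main}
Let $\Omega,W\subset\R$ be finite unions of intervals. Then
\[
\lim_{r\to\infty}r^{-2}\,\mathcal D_r(t)=\Phi(t),\qquad\text{for all }t\in\R.
\]
The function $\Phi$ is convex and continuously differentiable, with $\Phi(0)=0$ and $\Phi'(0)=|\Omega||W|/\pi$.
\end{theorem}

For $q=1$, Definition~\ref{def:Phi} is the classical thin obstacle problem. For $q\ge2$, condition (ii) lets the eigenspaces of $A$ change only where eigenvalues meet. This freedom matters. Diagonal fields alone would give $\sum_l\Phi_{\Omega,W_l}$, which by Theorem~\ref{thm:entropy} below is too large by the factor $q$ as $t\to\infty$.

The proof compares a $q\times q$ reproducing kernel $B$, which determines $\mathcal D_r'$, with the minimizer $K$ of a harmonic map energy. The two are related by an approximate maximum principle, Lemma~\ref{lem:key}. The fields $A$ then arise as limits of $(2r)^{-1}\ln K$.

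We fix $T>0$. All estimates below are for large $r$, and are uniform in $|t|\le T$ and in the parameter $\delta$ of Section~\ref{sec:K}. We abbreviate $\Lambda=e^{2rA_0}$ and $\av M=\e^*M\e$. A family of positive definite matrix functions $\Gamma$, indexed by $r$, is called \emph{tame} if for every $\eta>0$ there is $s>0$ such that
\[
\Gamma(z)\le e^{\eta r}\,\Gamma(z')\qquad\text{whenever $|z-z'|\le s$ and $r$ is large.}
\]

\subsection{Harmonic maps and holomorphic vectors}

Let $\mathcal P$ be the manifold of positive definite $q\times q$ matrices with the metric $|K^{-1/2}dK\,K^{-1/2}|^2$. It is complete, simply connected, and non-positively curved \cite[Chapter~6]{Bh}. A map $K$ from a plane domain to $\mathcal P$ is harmonic if its tension field
\[
\tau(K)=\Delta K-\partial_xK\,K^{-1}\partial_xK-\partial_yK\,K^{-1}\partial_yK
\]
vanishes. Smooth data on a circle have a harmonic extension to the disc \cite{Ha}. Harmonicity is preserved by inversion, by complex conjugation, and by multiplication with $e^\psi$ for a real harmonic function $\psi$. The geodesics of $\mathcal P$ are weighted geometric means, which are monotone and homogeneous in their endpoints. Hence
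\[
\varrho(M,N)\coloneqq\min\{c\in\R: M\le e^cN\}
\]
is geodesically convex on $\mathcal P\times\mathcal P$.

\begin{lemma}\label{lem:cmp}
Let $U,K$ be smooth maps to $\mathcal P$ with $\tau(U)\ge0$ and $\tau(K)=4\pi\beta K\e\e^*K$, where $\beta\ge0$ is continuous. Then $\varrho=\varrho(U,K)$ satisfies
\[
\Delta\varrho\ge-4\pi\beta\av U e^{-\varrho}
\]
in the sense of distributions. In particular, $\varrho(U,K)$ is subharmonic if $K$ is harmonic, and $\ln\av U$ is subharmonic.
\end{lemma}

\begin{proof}
At a given point choose $v\ne0$ with $Uv=e^\varrho Kv$. The function $\ln v^*Mv-\ln v^*Nv$ touches $\varrho(M,N)$ from below there. Its differential is therefore a subgradient of the convex function $\varrho$. Composing this linear form with $(U,K)$, written in normal coordinates, gives a smooth lower support function for $\varrho(U,K)$. Its Laplacian at the point is
\[
\frac{v^*\tau(U)v}{v^*Uv}-\frac{v^*\tau(K)v}{v^*Kv}\ \ge\ -4\pi\beta e^{-\varrho}\frac{|v^*U\e|^2}{v^*Uv}\ \ge\ -4\pi\beta e^{-\varrho}\av U .
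\]
This proves the inequality. Finally, $\ln\av U$ is the decreasing limit of $\varrho(U,\e\e^*+j(I-\e\e^*))$ as $j\to\infty$.
\end{proof}

The next lemma says that a large harmonic map is almost a flat Hermitian metric. The underlying phenomenon is the asymptotic decoupling of Hitchin's equations; see Mochizuki \cite{Mo} and, for the link between WKB problems and harmonic maps, Katzarkov, Noll, Pandit, and Simpson \cite{KNPS}. We give a direct proof that needs no separation of eigenvalues.

\begin{lemma}\label{lem:key}
Let $Q$ be a disc of fixed radius with center $z_1$, let $\Gamma$ be smooth and tame on $\overline Q$, and let $U$ be the harmonic extension of $\Gamma|_{\partial Q}$. Then, uniformly over holomorphic $g\colon Q\to\C^q$,
\[
(g^*Ug)(z_1)\le e^{o(r)}\sup_Q\,g^*\Gamma g .
\]
\end{lemma}

\begin{proof}
For $\zeta\in\partial Q$, the functions $\varrho(U,\Gamma(\zeta))$ and $\varrho(\Gamma(\zeta),U)$ are subharmonic. By tameness, the image of $U$ thus has diameter $O(r)$. Moreover, for each $\eta>0$ there is a smaller concentric disc $Q'$ with $U\le e^{\eta r}\Gamma$ on $\partial Q'$.

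Write $M^\dagger=U^{-1}M^*U$ and $\|M\|^2=\tr MM^\dagger$, and put $\phi=U^{-1}\partial U$ and $Z=[\phi,\phi^\dagger]$. Harmonicity reads $\bar\partial\phi+\partial\phi^\dagger=0$. With the identity $\bar\partial\phi-\partial\phi^\dagger=Z$, this gives $\bar\partial\phi=Z/2$. By differentiation and the Cauchy-Schwarz inequality,
\[
\Delta\ln g^*Ug\ge-4\|\bar\partial\phi\|=-2\|Z\|.
\]
The Green function of $Q'$ is square integrable. It therefore suffices to show that
\begin{equation}\label{eq:Z}
\int\chi\|Z\|^2=o(r^2),\qquad\text{for all }0\le\chi\in C_c^\infty(Q).
\end{equation}

The connection $d+\frac12U^{-1}dU$ is unitary for $U$. The covariant $\bar z$-derivative of $\phi$ vanishes, its covariant $z$-derivative is $\partial\phi$, and the commutator of the two derivatives is $\frac14\operatorname{ad}Z$. This yields the Bochner formula
\begin{equation}\label{eq:bochner}
\partial\bar\partial\|\phi\|^2=\|\partial\phi\|^2+\tfrac14\|Z\|^2 .
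\end{equation}
Non-positive curvature gives $\Delta\dist(U,U(z_1))^2\ge8\|\phi\|^2$, so $\|\phi\|^2$ has integral $O(r^2)$ on compact sets. Being subharmonic, it is locally $O(r^2)$. By \eqref{eq:bochner}, $\|\partial\phi\|$ and $\|Z\|$ are $O(r)$ in $L^2_{\rm loc}$.

To prove \eqref{eq:Z} we may pass to subsequences. The functions $\tr\phi^j$ are holomorphic, so we may assume that the characteristic polynomial of $\phi/r$ converges locally uniformly. Outside a discrete set, the roots $\zeta_1,\dots,\zeta_q$ of the limit are locally holomorphic. Let $N$ be the strictly triangular part of $\phi$ in a $U$-orthonormal Schur basis. Henrici's inequality \cite{He} states that $\|N\|^2\le C_q\|Z\|$, whence $\|N\|/r\to0$ in $L^2_{\rm loc}$. This has two consequences.

First, $\|\phi\|^2/r^2\to\sum_j|\zeta_j|^2$ in $L^1_{\rm loc}$. The limit is continuous and subharmonic, so its Laplacian has no atoms. Hence \eqref{eq:bochner} gives
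\begin{equation}\label{eq:lim}
r^{-2}\int\chi\big(\|\partial\phi\|^2+\tfrac14\|Z\|^2\big)\longrightarrow\int\chi\sum_j|\zeta_j'|^2 .
\end{equation}
Second, let $\alpha\in\R^q$ list the eigenvalues of the self-adjoint matrix $\phi+\phi^\dagger$ in decreasing order. The ordered spectrum is $1$-Lipschitz for the Frobenius norm. So $\alpha/r$ converges in $L^2_{\rm loc}$ to the ordered list of the numbers $2\operatorname{Re}\zeta_j$, whose squared gradient is $4\sum_j|\zeta_j'|^2$ almost everywhere. The same Lipschitz property, used in frames parallel along lines, gives $|\nabla\alpha|^2\le4\|\partial\phi\|^2$. By weak lower semicontinuity,
\[
\liminf r^{-2}\int\chi\|\partial\phi\|^2\ge\int\chi\sum_j|\zeta_j'|^2 .
\]
Comparison with \eqref{eq:lim} proves \eqref{eq:Z}.
\end{proof}

\subsection{The reproducing kernel}

Let $w=e^{2tr\one_\Omega}$, and equip $\mathcal B=PW(rW)$ with the norm $\|f\|_t^2=\int_\R w|f|^2$. Each $f\in\mathcal B$ splits uniquely as $\sum_lf_l$ with $f_l\in PW(rW_l)$. Define $V_z\colon\mathcal B\to\C^q$ by $V_zf=(f_1(z),\dots,f_q(z))^{\mathsf T}$, and put
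\[
B(z)=V_zV_z^*\in\mathcal P,\qquad k(x)=q\,w(x)\av{B(x)} .
\]
Thus $v^*B(z)v=\sup\{|v^*V_zf|^2:\|f\|_t\le1\}$, and $k=w\sum_n|g_n|^2$ for any orthonormal basis $(g_n)$ of $\mathcal B$. Using the basis of eigenfunctions, we find
\begin{equation}\label{eq:Dprime}
\mathcal D_r'(t)=2r\sum_n\frac{e^{2tr}\lambda_n}{1-\lambda_n+e^{2tr}\lambda_n}=2r\int_\Omega k .
\end{equation}
Replacing $t$ by $t'$ changes the form $B$ by a factor of at most $e^{2|t-t'|r}$. For $t=0$, $B$ is diagonal with entries $\frac1{2\pi}\int_{rW_l}e^{-2\xi y}d\xi$, so $c_L\Lambda\le B\le Cr\Lambda$ on $D_L$.

\begin{lemma}\label{lem:B}
The family $B$ is tame on $\C$. For every $\eta>0$ there are $s,L_0>0$ such that, for large $r$,
\begin{align}
w(x)\av{B(z)}&\le e^{\eta r}&&\text{if }x\in\R,\ |z-x|\le s,\label{eq:Bobs}\\
B(z)&\le e^{\eta r}\Lambda(z)&&\text{if }|z|\ge L_0.\label{eq:Bfar}
\end{align}
Furthermore, for fixed real $\chi,\theta\in C_c^\infty(\R)$ with $\theta=1$ near $0$,
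\begin{equation}\label{eq:trace}
\int_\R\chi k=\frac1{4\pi}\int_\C\Delta\big(\chi(x)\theta(y)\big)\ln\det B+O(1).
\end{equation}
\end{lemma}

\begin{proof}
Let $\|f\|_t\le1$. Then $|f_l|\le Cre^{r(T+h_l)}$ on $\C$. Choose $\gamma>0$ with $3\gamma$ smaller than every gap of $W$, let $m=\lceil r\rceil$, and set
\[
\kappa_l(z)=\Big(\frac{\sin(\gamma rz/m)}{\gamma rz/m}\Big)^m\frac1{2\pi}\int_{r(a_l-\gamma)}^{r(b_l+\gamma)}e^{i\xi z}d\xi .
\]
Convolution with $\kappa_l$ is a Fourier multiplier with values in $[0,1]$, equal to $1$ on $rW_l$ and to $0$ on the other bands. Hence $f_l=\kappa_l*(\one_\Omega f)+\kappa_l*(\one_{\Omega^c}f)$. Evaluate both terms at $x+a$, where $a\in\C$ and $|a|\le1$. Since $|\kappa_l(z)|\le(C/|z|)^m$ for $|y|\le1$, the first term has modulus at most $1/|x|$ for $|x|\ge R_0$, where $R_0=R_0(T)$. The second has $L^2$ norm at most $e^{C|a|r}$ and supremum at most $Cre^{C|a|r}$.

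This proves \eqref{eq:Bobs} for $|x|\ge R_0$. For $|x|\le R_0$ it follows from Lemma~\ref{lem:small} in the Appendix, applied on $\Omega$ and on the closure of $[-R_0,R_0]\setminus\Omega$. Together these bounds give $\|f(\cdot+a)\|_t^2\le e^{2\eta r}$ for small $a$, which is tameness.

We also have $|f_l(x)|\le Cr$ for $|x|\ge R_0$. The Poisson inequality in each half-plane then gives $|f_l|\le Cre^{r(h_l+T\omega)}$, where $\omega$ is the harmonic measure of $[-R_0,R_0]$. As $\omega\to0$ at infinity, \eqref{eq:Bfar} follows.

For \eqref{eq:trace}, choose $\varphi_l\in PW(rW_l)$ with $\varphi_l(0)=1$. The maps $J_0c=\sum_lc_l\varphi_l(\cdot-z)$ and $J_1=V_z^*B(z)^{-1}$ are right inverses of $V_z$. So
\[
S_j(z)=(\cdot-z)^{-1}(I-J_jV_z),\qquad j=0,1,
\]
are operators on $\mathcal B$. The family $S_0(z)$ is entire, being conjugate to $S_0(0)$ by translation. The difference $S_1-S_0$ has rank at most $q$, and
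\[
\tr(S_1-S_0)=\tr\big((\partial V_z)(J_0-J_1)\big)=\sum_l\varphi_l'(0)-\partial\ln\det B .
\]
Let $\Pi$ be the orthogonal projection of $L^2(w\,dx)$ onto $\mathcal B$. Since $J_1V_z$ is an orthogonal projection of rank $q$, the operators $\Pi(\cdot-z)^{-1}$ and $S_1$ on $\mathcal B$ differ by at most $q/|y|$ in trace norm. Put $\tilde\chi=(\chi(x)+iy\chi'(x))\theta(y)$, so that $\bar\partial\tilde\chi=O(|y|)$. The Cauchy-Pompeiu (Helffer-Sj\"ostrand) formula gives
\[
\Pi\chi=\frac1\pi\int_\C\bar\partial\tilde\chi(z)\;\Pi(\cdot-z)^{-1}\,dx\,dy\qquad\text{on }\mathcal B.
\]
Entire functions integrate to zero against $\bar\partial\tilde\chi$. Subtracting $S_0$ and taking traces, we get $\int\chi k=-\frac1\pi\int\bar\partial\tilde\chi\;\partial\ln\det B+O(1)$. Now integrate by parts and take real parts.
\end{proof}

\subsection{The energy minimizer}\label{sec:K}

Fix $L\ge4$ with $\Omega\subset D_{L/2}$, and let $0<\delta\le1/r$. Denote by $\beta$, $\beta_0$, and $\beta_\Omega$ the convolutions of $\sigma_\delta$ with the measures $w\,dx$, $dx$, and $\one_\Omega\,dx$ on the real axis. Let $K\colon\overline D_L\to\mathcal P$ attain
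\begin{equation}\label{eq:F}
F(t)=\min_{K=\Lambda\text{ on }\partial D_L}\ \int_{D_L}\Big(\frac1{8\pi}\big|K^{-1/2}\nabla K\,K^{-1/2}\big|^2+\beta\av K\Big).
\end{equation}
The second term is a matrix version of Berman's exponential penalization of an obstacle \cite{Be}.

A minimizer exists by the direct method. Projection onto a convex set $\{M:\av M\le C\}$ containing the boundary values increases neither term, so we may take $\av K$ bounded. Then $K$ minimizes the energy on discs of radius $s$ up to $O(s^2)$. Morrey's two-dimensional regularity theory \cite{Mor} shows that $K$ is continuous on $\overline D_L$ and smooth inside. The Euler-Lagrange equation and its trace are
\begin{equation}\label{eq:EL}
\tau(K)=4\pi\beta K\e\e^*K,\qquad \frac1{4\pi}\Delta\ln\det K=\beta\av K .
\end{equation}

Let $O\subset D_L$ be open, and let $U$ be continuous on $\overline O$ and smooth inside, with $\tau(U)\ge0$. Then, for $M\in\R$,
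\begin{equation}\label{eq:cmp}
\left.\begin{array}{l}\varrho(U,K)\le M\text{ on }\partial O\\[2pt] \beta\av U\le e^M\beta_0\text{ in }O\end{array}\right\}
\ \Longrightarrow\ \varrho(U,K)\le M+2\pi(L+1)\text{ in }O .
\end{equation}
Indeed, by Lemma~\ref{lem:cmp}, $\varrho(U,K)+2\pi\,\sigma_\delta*|y|$ is subharmonic where $\varrho(U,K)>M$.

\begin{lemma}\label{lem:K}
For fixed $L$, the family $K$ is tame on $\overline D_L$ and satisfies \eqref{eq:Bobs} there in place of $B$. Moreover, $F(t)=O(r^2)$, and $K\ge c_L\Lambda$ if $t=0$.
\end{lemma}

\begin{proof}
Let $\psi_0=4|t|(1-|z|^2/L^2)$. The competitor $e^{-r\psi_0}\Lambda$ satisfies $\beta\av{e^{-r\psi_0}\Lambda}\le C\beta_0$, so $F(t)=O(r^2)$. Replacing each $h_l$ by $\sigma_{1/r}*h_l$ changes this competitor by a bounded factor and makes it smooth with $\tau\ge0$. By \eqref{eq:cmp},
\[
K\ge c_Le^{-r\psi_0}\Lambda .
\]
For $\zeta\in\partial D_L$, the function $\varrho(K,\Lambda(\zeta))$ is subharmonic with boundary values at most $Cr|z-\zeta|$. Hence it is at most $C_Lr|z-\zeta|^{1/2}$. It follows that $K\le e^{C_Lr}I$, and that $e^{-\eta r}\Lambda\le K\le e^{\eta r}\Lambda$ in a collar of $\partial D_L$ whose width depends on $\eta$ but not on $r$.

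Near $\partial D_L$, this gives \eqref{eq:Bobs} for $K$. Elsewhere we apply Lemma~\ref{lem:small}, noting that $\ln\av K$ is subharmonic and that, by the mean value inequality,
\[
\int_{-L+\delta}^{L-\delta}w\av K\,dx\le\int_{D_L}\beta\av K=O(r^2).
\]For small $a\in\C$, the map $U=K(\cdot+a)$ now satisfies the hypotheses of \eqref{eq:cmp} on $D_L\cap(D_L-a)$, with $M=2\eta r$. This proves tameness.
\end{proof}

\begin{lemma}\label{lem:BK}
For $\eta,R>0$ there is $L_1$ such that, for every fixed $L\ge L_1$ and large $r$,
\[
e^{-5\eta r}B\le K\le e^{5\eta r}B\qquad\text{on }D_R .
\]
For $t=0$ and every fixed $L$, we have $K\le e^{o(r)}\Lambda$ on all of $D_L$.
\end{lemma}

\begin{proof}
We may assume $\Omega\subset D_R$ and $L\ge L_0+1$. Choose $s\in(0,1)$ such that \eqref{eq:Bobs} holds for both $B$ and $K$ when $|z-x|\le3s$, and such that $e^{-\eta r}\Lambda\le K\le e^{\eta r}\Lambda$ within distance $s$ of $\partial D_L$. Put $\psi=\eta r|z|^2/L^2$. If $Q\subset D_L$ is a disc of radius $s$ and center $z_1$, the harmonic extension $\tilde\psi$ of $\psi|_{\partial Q}$ satisfies
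\begin{equation}\label{eq:gain}
\tilde\psi(z_1)=\psi(z_1)+\eta rs^2/L^2 .
\end{equation}

\emph{Lower bound on $K$.} Let $\varrho(e^\psi B,K)$ attain its maximum $M$ over $\overline D_L$ at $z_1$, and suppose that $M>3\eta r$. By \eqref{eq:Bfar}, $\overline Q\subset D_L$. Let $U$ be the harmonic extension of $B|_{\partial Q}$. For $\|f\|_t\le1$, the holomorphic vector $g(z)=V_zf$ satisfies $g^*B^{-1}g\le1$. Lemma~\ref{lem:key} with $\Gamma=B^{-1}$ therefore gives $B(z_1)\le e^{o(r)}U(z_1)$. Since $\ln\av U$ is subharmonic, \eqref{eq:Bobs} implies $\beta\av{e^{\tilde\psi}U}\le e^{2\eta r}\beta_0$ in $Q$. By \eqref{eq:gain} and \eqref{eq:cmp},
\[
M+\eta rs^2/L^2-o(r)\le\varrho(e^{\tilde\psi}U,K)(z_1)\le M+2\pi(L+1).
\]
This is impossible for large $r$, so $B\le e^{3\eta r}K$.

\emph{A dual vector.} For the upper bound, fix $z_0\in D_R$ with $|\operatorname{Im}z_0|>1/r$, and $v$ with $v^*B(z_0)v=1$. Then $|v|\le e^{Cr}$, with $C$ independent of $L$. By tameness it suffices to show that $v^*K(z_0)v\le e^{4\eta r}$. The Riesz representation theorem provides a function $\mu$ with
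\[
\int_\R|\mu|^2/w=1,\qquad v^*V_{z_0}f=\int_\R f\mu\quad\text{for all }f\in\mathcal B .
\]
For $z\notin\R$, pick $\varphi\in PW(rW_l)$ with $\varphi(z)=1$, and define
\[
g_l(z)=\bar v_l\,\varphi(z_0)-(z_0-z)\int_\R\frac{\varphi(u)\mu(u)}{u-z}\,du .
\]
The value does not depend on the choice of $\varphi$, because the difference of two choices, divided by $u-z$, lies in $PW(rW_l)$. The choice $\varphi=\varphi_l(\cdot-z)$ shows that $g_l(z_0)=\bar v_l$, and that $\bar\partial g_l$ is the measure $\pi(z_0-x)\mu(x)\,dx$ on the real axis. This measure is the same for all $l$. Thus $G=\sigma_{1/r}*(g_1,\dots,g_q)^{\mathsf T}$ satisfies, on $D_L$,
\begin{equation}\label{eq:dbar}
G(z_0)=\bar v,\qquad\bar\partial G=\nu\,\e,\qquad|\nu(z)|^2\le C_Lr^4\sup_{u\in\R,\ |u-z|\le1/r}w(u),
\end{equation}
where an empty supremum is $0$. We claim that, if $L$ is large,
\begin{equation}\label{eq:Gfar}
G^*\Lambda G\le e^{\eta r}\qquad\text{for }L-1\le|z|\le L .
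\end{equation}
For $L-2\le|z|\le L+1$ and $y>0$, use
\[
\varphi(\zeta)=e^{ira_l(\zeta-z)}\,\frac z\zeta\,\Big(\frac{1-e^{i\zeta/|z|}}{1-e^{iz/|z|}}\Big)^m,\qquad m=\lceil\eta r/10\rceil .
\]
For $y<0$, replace $a_l$ by $b_l$, and $i$ by $-i$ inside the bracket. If $L$ is large, then $\varphi\in PW(rW_l)$. We have $|\varphi|\le4^me^{-rh_l(z)}$ on $\R$, and
\[
|\varphi(\zeta)|\le4^m(R/|z|)^{m-1}e^{r(h_l(\zeta)-h_l(z))}\qquad\text{for }\zeta\in D_R .
\]
For large $L$, the factor $(R/|z|)^{m-1}$ absorbs $|v|$, $e^{rh_l(z_0)}$, and the value of $w^{1/2}$ on $\Omega$. By the Cauchy-Schwarz inequality,
\[
|g_l(z)|\le C_L4^m(1+|y|^{-1/2})\,e^{-rh_l(z)},
\]
and \eqref{eq:Gfar} follows by mollification.

\emph{Upper bound on $K$.} Let $e^\psi G^*\overline KG$ attain its maximum $S$ over $\overline D_L$ at $z_1$, and suppose that $S>e^{4\eta r}$. By \eqref{eq:Gfar}, $\overline Q\subset D_L$. On $Q$, write $G=G_1+\vartheta\e$, where $\vartheta$ is the Cauchy transform of $\one_Q\nu$ and $G_1$ is holomorphic. By \eqref{eq:dbar} and the choice of $s$,
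\[
e^\psi|\vartheta|^2\av K\le C_Lr^4e^{2\eta r}\le S/4\qquad\text{on }Q .
\]
So $e^\psi G_1^*\overline KG_1$ is at most $9S/4$ on $Q$ and at least $S/4$ at $z_1$. The harmonic extension of $K|_{\partial Q}$ dominates $K$, by Lemma~\ref{lem:cmp}. Lemma~\ref{lem:key} with $\Gamma=e^\psi\overline K$, together with \eqref{eq:gain}, gives
\[
e^{\eta rs^2/L^2}\,S/4\le e^{o(r)}\,9S/4 ,
\]
again a contradiction. Hence $v^*K(z_0)v\le S\le e^{4\eta r}$.

Finally, let $t=0$. Then $w=1$, and $|v_l|\le C_Le^{-rh_l(z_0)}$ for every $z_0\in D_L$. The choice $m=1$ now gives \eqref{eq:Gfar} for every $L$, every $\eta$, and every such $z_0$. The rest of the argument is unchanged.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Step 1: the determinant and the energy.} Let $\eta>0$. Apply \eqref{eq:trace} to a bump function rescaled to size $s$ around an endpoint of $\Omega$. Its Laplacian has mean zero and an $L^1$ norm independent of $s$. By tameness of $B$, the mass of $k/r$ near the endpoints is therefore uniformly small for small $s$. We can thus choose smooth compactly supported functions $0\le\chi_-\le\one_\Omega\le\chi_+$, with $\chi_-$ supported in the interior of $\Omega$ and $\chi_+=1$ near $\Omega$, such that for large $r$
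\begin{equation}\label{eq:chi}
\int(\chi_+-\chi_-)k\le\eta r .
\end{equation}
By \eqref{eq:trace}, \eqref{eq:EL}, and Lemma~\ref{lem:BK}, for every sufficiently large fixed $L$ and large $r$,
\[
\Big|\int_\R\chi_\pm k-\int_{D_L}\chi_\pm(x)\,\beta\av K\Big|\le\eta r .
\]
The minimum $F$ in \eqref{eq:F} is a concave function of $e^{2tr}$, so $F'(t)=2re^{2tr}\int\beta_\Omega\av K$ for almost every $t$. Also, $\chi_-\beta\le e^{2tr}\beta_\Omega\le\chi_+\beta$ for large $r$. With \eqref{eq:Dprime}, this gives $|\mathcal D_r'-F'|\le4\eta r^2$ almost everywhere on $[-T,T]$. Since $\mathcal D_r(0)=0$,
\begin{equation}\label{eq:DF}
|\mathcal D_r(t)-F(t)+F(0)|\le4T\eta r^2 .
\end{equation}

\emph{Step 2: the limit of the energy.} Fix $t$ and $L$. Let $\Phi_L(t)$ be the infimum in Definition~\ref{def:Phi} over the fields equal to $A_0$ outside $D_L$, and put $E_L=\frac1{2\pi}\int_{D_L}|\nabla A_0|^2$. Suppose that $K=e^{2rA}$, where $A$ has eigenvalues $\alpha_i$. In an eigenbasis of $A$,
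\[
(K^{-1/2}dK\,K^{-1/2})_{ij}=2r\,\frac{\sinh(r(\alpha_i-\alpha_j))}{r(\alpha_i-\alpha_j)}\,(dA)_{ij}.
\]
Consequently,
\begin{equation}\label{eq:sinh}
\frac1{8\pi r^2}\big|K^{-1/2}\nabla K\,K^{-1/2}\big|^2\ge\frac1{2\pi}\Big(|\nabla A|^2+\frac{r^2}3\big|[A,\nabla A]\big|^2\Big),
\end{equation}
with equality where $[A,\nabla A]=0$.

Take an admissible field $A$ whose value is within $\eta$ of $\Phi_L(t)$. Condition (iii) gives $w\av{e^{2rA}}\le1$ on $\R$. By continuity we can choose $\delta=\delta(r)\le1/r$ so small that $\int_{D_L}\beta\av{e^{2rA}}\le2L+1$. This choice is allowed because all earlier estimates are uniform in $\delta$. Testing \eqref{eq:F} with $e^{2rA}$ yields
\[
\limsup r^{-2}F(t)\le E_L+\Phi_L(t)+\eta .
\]

Conversely, let $A_r=(2r)^{-1}\ln K$, where $K$ is the minimizer. The logarithm is operator monotone, so tameness makes the $A_r$ asymptotically equicontinuous. By \eqref{eq:sinh}, they are bounded in $W^{1,2}$, and $[A_r,\nabla A_r]\to0$ in $L^2$. Every sequence of them thus has a subsequence converging, uniformly and weakly in $W^{1,2}$, to a continuous field $A$. This field equals $A_0$ on $\partial D_L$ and satisfies (ii). For fixed $p>0$ and real $x$, Jensen's inequality and Lemma~\ref{lem:K} give
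\[
\av{e^{2pA(x)}}\le\limsup\av{K(x)}^{p/r}\le e^{-2pt\one_\Omega(x)} .
\]
Letting $p\to\infty$ proves (iii). By lower semicontinuity,
\[
\liminf r^{-2}F(t)\ge E_L+\Phi_L(t).
\]
For $t=0$, Lemmas~\ref{lem:K} and \ref{lem:BK} show that the limit field is $A_0$. Since $\Lambda$ is a competitor, it follows that $r^{-2}F(0)\to E_L$.

\emph{Step 3: conclusion.} By \eqref{eq:DF} and Step~2,
\[
\limsup_{r\to\infty}|r^{-2}\mathcal D_r(t)-\Phi_L(t)|\le(4T+1)\eta
\]
for all large $L$. As $\Phi_L(t)$ decreases to $\Phi(t)$ and $\eta$ is arbitrary, $\Phi(t)$ is finite and $r^{-2}\mathcal D_r(t)\to\Phi(t)$.

Each $\mathcal D_r$ is convex, hence so is $\Phi$. The function $\ln\det B$ is $2qr$-Lipschitz in $t$. By \eqref{eq:Dprime}, \eqref{eq:trace}, and \eqref{eq:chi}, the derivatives $r^{-2}\mathcal D_r'$ are therefore asymptotically equicontinuous on $[-T,T]$. So $\Phi$ is $C^1$ and $r^{-2}\mathcal D_r'\to\Phi'$. Finally, $r^{-2}\mathcal D_r'(0)=2r^{-1}\tr P^{(r)}=|\Omega||W|/\pi$.\qed

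\section{Applications}

\subsection{Entropy at all durations and precisions}

Write $E^\delta$ for the closed $\delta$-neighborhood of a compact set $E\subset\R$. It is a finite union of intervals.

\begin{theorem}\label{thm:entropy}
Let $\Omega,W\subset\R$ be thick. For $t\ge0$ put $\Phi(t)=\lim_{\delta\to0}\Phi_{\Omega^\delta,W^\delta}(t)$; for finite unions of intervals this agrees with Definition~\ref{def:Phi}. Then
\begin{equation}\label{eq:entropy}
H(\varepsilon;P^{(r)})\sim\frac{2r^2}{\ln2}\,\Phi\Big(\frac{\ln(\varepsilon^{-1})}{2r}\Big)
\qquad\text{as }r/\varepsilon\to\infty,\quad r\ge1,\ 0<\varepsilon\le\tfrac12 .
\end{equation}
Moreover, $\Phi(t)>|\Omega||W|t/\pi$ for all $t>0$, and
\[
\Phi(t)\sim\frac{|\Omega||W|}{\pi}\,t\quad(t\to0),\qquad\Phi(t)\sim\frac{t^2}{\ln t}\quad(t\to\infty).
\]
\end{theorem}

\begin{proof}
Write $\varepsilon=e^{-2tr}$, and consider the convex function
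\begin{equation}\label{eq:I}
I_r(t)=\sum_n\ln_+(e^{2tr}\lambda_n)=2r\int_0^tM_r(e^{-2sr})\,ds .
\end{equation}
As in \cite{AB}, the image of the unit ball is a complex ellipsoid with semi-axes $\lambda_n$. The classical volume argument \cite{Mi} gives
\begin{equation}\label{eq:vol}
2I_r(t)\le H(\varepsilon;P^{(r)})\ln2\le2I_r\Big(t+\frac{\ln6}{2r}\Big).
\end{equation}
For the lower bound, project onto the axes longer than $\varepsilon$ and compare volumes. For the upper bound, keep the axes longer than $\varepsilon/2$. A maximal $\varepsilon/2$-separated subset of this truncated ellipsoid has at most $\prod(6\lambda_n/\varepsilon)^2$ points and is an $\varepsilon$-covering of the full one.

We next show that $r^{-2}I_r\to\Phi$ locally uniformly on $[0,\infty)$. By Lemma~\ref{lem:tail},
\[
0\le\mathcal D_r(t)-I_r(t)\le\sum_n\min\{1,e^{2tr}\lambda_n\}=O(r).
\]
So for finite unions of intervals, $r^{-2}I_r$ converges to the function of Definition~\ref{def:Phi}. Now let $\Omega$ and $W$ be thick, and fix $\eta,T>0$. For small $\delta$ and large $r$, Lemma~\ref{lem:small} gives
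\[
\int_{\Omega^\delta}|f|^2\le e^{\eta r}\Big(\int_\Omega|f|^2+e^{-2Tr}\int_\R|f|^2\Big),\qquad f\in PW(rW^1).
\]
We apply the min-max principle, and then repeat the argument with the two sets exchanged. The eigenvalues $\lambda_n^\delta$ of the pair $(\Omega^\delta,W^\delta)$ thus satisfy
\begin{equation}\label{eq:approx}
\lambda_n\le\lambda_n^\delta\le e^{2\eta r}(\lambda_n+2e^{-2Tr}).
\end{equation}
Hence the corresponding sums obey $I_r^\delta(t-2\eta)\le I_r(t)\le I_r^\delta(t)$ for $2\eta\le t\le T$. The functions $\Phi_{\Omega^\delta,W^\delta}$ are convex and increasing in $t$, and they decrease as $\delta\downarrow0$, so they are uniformly Lipschitz on $[0,T]$. The convergence follows.

Put $c_0=|\Omega||W|/\pi$. By \eqref{eq:approx} and by \eqref{eq:landau} for $(\Omega^\delta,W^\delta)$, for each $s>0$ there is $\delta>0$ with
\[
\liminf_{r\to\infty}\frac{2M_r(e^{-2sr})}{r}\ge\frac{|\Omega^\delta||W^\delta|}{\pi}>c_0 .
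\]
By \eqref{eq:I}, $\Phi(t)>c_0t$. Since $\Phi\le\Phi_{\Omega^\delta,W^\delta}$ for every $\delta$, Theorem~\ref{thm:main} gives $\Phi(t)\sim c_0t$ as $t\to0$. Lemma~\ref{lem:tail} implies $M_r(e^{-2sr})\sim rs/\ln s$ as $s\to\infty$, uniformly in $r\ge1$. So $r^{-2}I_r(t)\sim t^2/\ln t$ as $t\to\infty$, uniformly in $r\ge1$, and the same holds for $\Phi$.

It suffices to check \eqref{eq:entropy} along sequences on which $t$ converges in $[0,\infty]$ and $\varepsilon$ converges. If the limit of $t$ is finite, then $r\to\infty$. If this limit is positive or infinite, \eqref{eq:entropy} follows from \eqref{eq:vol} and the preceding paragraphs. If $\varepsilon$ has a positive limit, it follows from \eqref{eq:AB} and monotonicity in $\varepsilon$. In the remaining case, $t\to0$ and $\varepsilon\to0$. Then $I_r(t)\ge M_r(\frac12)\ln\frac1{2\varepsilon}\sim c_0r^2t$. On the other hand, $t'=t+\frac{\ln6}{2r}\sim t$, and for each fixed $t_1>0$ convexity gives
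\[
I_r(t')\le\frac{t'}{t_1}I_r(t_1)\sim r^2t\,\frac{\Phi(t_1)}{t_1}.
\]
Letting $t_1\to0$ completes the proof.
\end{proof}

Theorem~\ref{thm:entropy} identifies the exact range of the dimension count. For thick sets, in the limit considered in \eqref{eq:entropy}, the entropy is asymptotic to $r|\Omega||W|\log(\varepsilon^{-1})/\pi$ if and only if $\log(\varepsilon^{-1})=o(r)$.

\subsection{Eigenvalue counting and gap probabilities}

The determinant $\det(I-P^{(r)})$ is the probability that the determinantal point process with kernel $\Pi_W$ has no point in $r\Omega$. This process describes free fermions with Fermi sea $W$. When $W$ is an interval it is the sine process, for which the gap probability is known to higher order \cite{Wi95,DIZ}.

\begin{corollary}
Let $\Omega,W\subset\R$ be finite unions of intervals. For every $t>0$,
\[
\lim_{r\to\infty}\frac{M_r(e^{-2tr})}r=\frac{\Phi'(t)}2,\qquad
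\lim_{r\to\infty}\frac{M_r(1-e^{-2tr})}r=\frac{\Phi'(-t)}2 .
\]
Moreover, $\Phi$ attains a strictly negative minimum on $\R$, and
\[
\lim_{r\to\infty}r^{-2}\ln\det(I-P^{(r)})=\min_\R\Phi .
\]
\end{corollary}

\begin{proof}
Put $t_n=\frac1{2r}\ln\frac{1-\lambda_n}{\lambda_n}$ and $N_r(t)=\#\{n:t_n\le t\}$. By \eqref{eq:Dprime},
\[
\Sigma_r(t)\coloneqq\frac{\mathcal D_r'(t)}{2r}=\sum_n\frac1{1+e^{2r(t_n-t)}},
\]
and we have seen that $\Sigma_r/r\to\Phi'/2$. For $\eta>0$, termwise comparison gives
\[
\frac{N_r(t-\eta)}{1+e^{-2\eta r}}\le\Sigma_r(t)\le N_r(t+\eta)+2e^{-2\eta r}\Sigma_r(t+\eta).
\]
Since $\Phi'$ is continuous, $N_r/r\to\Phi'/2$ locally uniformly on $\R$. This proves the first two limits.

Nazarov's uncertainty principle \cite{Na} gives $1-\lambda_1\ge e^{-Cr}$ for $r\ge1$, with $C=C(\Omega,W)$. For $t<-C/2$, it follows that
\[
0\le\mathcal D_r(t)-\ln\det(I-P^{(r)})\le e^{(2t+C)r}\tr P^{(r)}\longrightarrow0 .
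\]
So $r^{-2}\ln\det(I-P^{(r)})\to\Phi(t)$ for each such $t$. This common value is the minimum of the non-decreasing function $\Phi$. It is negative because $\Phi(0)=0<\Phi'(0)$.
\end{proof}

\appendix
\section*{Appendix}

Both lemmas below are of a standard type. For the second, compare \cite{Wi64,BK,KL}.

\begin{lemma}[Propagation of smallness]\label{lem:small}
Let $E$ be thick, let $\eta,C>0$, and let $s_0\in(0,1]$. There is $s>0$ such that the following holds for all large $r$ and all $x_0\in E$. If $u\le Cr$ is subharmonic in $x_0+D_{s_0}$ and
\[
\int_{E\cap(x_0-s_0,\,x_0+s_0)}e^u\le Cr^2,
\]
then $u\le\eta r$ on $x_0+\overline D_s$.
\end{lemma}

\begin{proof}
Let $c$ be the thickness constant. Suppose that $v\le1$ is subharmonic in $D_4$, and that $v\le0$ on a subset of $[-1,1]$ of measure at least $c/2$. The Poisson inequality in the upper half of $D_3$ bounds $v$ away from $1$ on $i+D_{1/2}$. The mean value inequality on discs of radius $3$ then gives $v\le1-\theta$ on $D_1$, where $\theta>0$ depends only on $c$.

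The part of $E$ where $u>\eta r/2$ has measure at most $Cr^2e^{-\eta r/2}$. For fixed $j$ and large $r$, we may therefore apply the previous estimate to $(u-\eta r/2)_+$ at $j$ successive scales. This gives $u\le\eta r/2+(1-\theta)^jCr$ on $x_0+D_{4^{-j}s_0}$. Now take $j$ large.
\end{proof}

\begin{lemma}[Eigenvalues of large index]\label{lem:tail}
Let $\Omega,W\subset\R$ be compact sets of positive measure. There is $C>1$ such that
\[
\Big(\frac r{Cn}\Big)^{2n}\le\lambda_{n+1}\le\Big(\frac{Cr}n\Big)^{2n},\qquad\text{for all }r\ge1\text{ and }n\ge Cr .
\]
\end{lemma}

\begin{proof}
A unit vector $f\in PW(rW)$ satisfies $|f^{(n)}|\le\sqrt r\,(Cr)^n$ on $\R$. If $f$ vanishes to order $n$ at $0$, Taylor's formula gives $|f|\le(Cr/n)^n$ on $\Omega$. The upper bound follows from the min-max principle.

For the lower bound, we use the following consequence of the Remez inequality. The coefficients of a polynomial of degree at most $n$ are bounded by $C^n$ times its $L^2$ norm on a fixed set of positive measure. Let $f(z)=\int_Wp(\xi)e^{irz\xi}d\xi$, where $p=\sum_{j\le n}p_j\xi^j$ and $\|p\|_{L^2(W)}=1$. Then $\|f\|_{L^2(\R)}^2=2\pi/r$. Since
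\[
1=\sum_{j\le n}\bar p_j\,(ir)^{-j}f^{(j)}(0),
\]
some Taylor coefficient of $f$ of order $j\le n$ has modulus at least $C^{-n}r^j/j!\ge(r/(Cn))^n$. The Taylor polynomial of degree $2n$ therefore has $L^2(\Omega)$ norm at least $(r/(C'n))^n$. The remainder is at most $(C'r/n)^{2n}$ on $\Omega$, which is negligible once $n/r$ is large. The multiples of these functions $f$ form a subspace of $PW(rW)$ of dimension $n+1$, and the min-max principle gives the lower bound.
\end{proof}

\end{document}
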